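# Second-Order Constrained Policy Reuse Optimization: Excluding Saddle Points at First-Order Interaction Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy reuse for wireless resource allocation leads to a non-convex constrained Markov decision process (CMDP). The Fused-CPRO theorem of Liu, Zhou and Wang states that limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions up to a critic error. Such a point can be the worst policy in the class. We introduce a multilevel cubic actor and prove that, from a feasible start, almost surely every limit point satisfies exact second-order necessary conditions on the whole critical cone. They hold in Fritz John form without any constraint qualification, and in KKT form under the Slater condition. No accuracy is required of the critic or the offline data. First-order accuracy $\epsilon$ and curvature accuracy $\gamma$ are reached after $\tilde O(\epsilon^{-3}+\gamma^{-5})$ interactions on one trajectory. Even for unconstrained stochastic optimization, this removes the term $\epsilon^{-2}\gamma^{-2}$ from the best bound we know and matches the known lower bound up to logarithms. If a limit point is nondegenerate, it is a strict local minimizer and the output converges to it at rate $\tilde O(t^{-1/2})$. The method needs a three times differentiable policy and solves a non-convex subproblem, in polynomial time when the number of constraints is fixed.

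**Index Terms.** Constrained reinforcement learning, policy reuse, second-order optimality, variance reduction.

## I. Introduction

A wireless controller must keep long-term delay or sensing errors within limits while spending as little power as possible. Learning such a controller is expensive because each trial occupies a transmission slot. Policy reuse [2] draws on controllers that already exist, such as queue-aware rules and policies trained in related scenarios.

Liu, Zhou and Wang [1] mix such policies with a trainable target policy and optimize all parameters jointly. Their algorithm, Fused-CPRO, uses constrained stochastic successive convex approximation (CSSCA) [3]–[5]. Their main theorem assumes a feasible start, a small initial step, and a critic class that represents the Q-functions. It concludes that every limit point satisfying the Slater condition is a KKT point up to an error that vanishes as the critic becomes infinitely wide. It gives no rate for the actor.

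The KKT conditions do not separate minimizers from saddle points or maximizers, and both occur in simple reuse problems (Example 1). Optimizing the reuse probabilities globally is NP-hard [6]. Global rates for natural actor-critic methods, such as [7], need Fisher non-degeneracy and retain approximation errors. We therefore aim at second-order conditions. The contributions are as follows.

- **Exact second-order limit points.** Almost surely, every limit point of the actor satisfies second-order conditions on the full critical cone. We assume neither linear independence of constraint gradients nor strict complementarity. To our knowledge, this is the first such guarantee for CMDPs or for non-convex expectation constraints.
- **Interaction cost.** After $t$ interactions, the output has first-order error $\tilde O(t^{-1/3})$ and curvature error $\tilde O(t^{-1/5})$. At a nondegenerate limit point, the same algorithm converges at rate $\tilde O(t^{-1/2})$.
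- **A sharper unconstrained bound.** For stochastic gradient and Hessian oracles, Arjevani et al. [14] proved the upper bound $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ and the lower bound $\Omega(\epsilon^{-3}+\gamma^{-5})$. Our actor closes this gap up to logarithms.

Section II formulates the problem, Section III presents the algorithm, and Section IV analyzes it. Section V concludes. The appendices contain the full proofs.

## II. Constrained Policy Reuse Formulation

### A. Knowledge-Fused CMDP

We use the model of [1]. The state and action spaces are Borel, the transition kernel $P$ is unknown, and the costs $C_0,\dots,C_I$ are scaled to $[0,1]$. In downlink power control, for instance, $C_0$ is the transmit power and $C_i$ is the normalized backlog of user $i$. Frozen policies $\pi_1,\dots,\pi_N$ and a target policy $\pi_\psi$ define the mixed policy

$$
\pi_\theta=\Big(1-\sum_{n=1}^N\rho_n\Big)\pi_\psi+\sum_{n=1}^N\rho_n\pi_n,\qquad \theta=[\rho_1;\dots;\rho_N;\psi]\in\Theta\subset\mathbb R^p .
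$$

Let $J_i(\theta)$ be the long-run average of $C_i-c_i$ under $\pi_\theta$, where $c_0=0$ and $c_1,\dots,c_I\in[0,1]$ are the limits. The problem is

$$
\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad V(\theta):=\max_{1\le i\le I}J_i(\theta)\le0. \tag{1}
$$

The compact set $\Theta$ is given by known affine or convex quadratic inequalities $J_i\le 0$, $i=I+1,\dots,I'$, which hold strictly at some point. A simplex times a ball or box is of this form. These inequalities receive multipliers below, because reuse probabilities can vanish at a solution.

Norms are Euclidean or operator norms. The constant $L\ge1$ bounds the first three derivatives of $J_0,\dots,J_I$ on $\Theta$; Lemma 1 supplies it. The notation $\tilde O$ hides logarithmic factors.

### B. Second-Order Optimality

For a feasible $\theta^\star$, let $\mathcal I^\star=\{0\}\cup\{1\le i\le I':J_i(\theta^\star)=0\}$. A direction $v$ is *critical* if $\nabla J_i(\theta^\star)^Tv\le0$ for all $i\in\mathcal I^\star$.

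**Definition 1.** A feasible $\theta^\star$ is a *second-order Fritz John point* if, for every critical $v$, there is a probability vector $\mu$ on $\mathcal I^\star$ with

$$
\sum_i\mu_i\nabla J_i(\theta^\star)=0,\qquad v^T\Big(\sum_i\mu_i\nabla^2J_i(\theta^\star)\Big)v\ge0. \tag{2}
$$

It is a *second-order KKT point* if one can always take $\mu_0>0$.

These are the classical necessary conditions for a local minimum [15]. Taking $v=0$ gives the first-order conditions.

The *Slater condition* holds at $\theta^\star$ if some $\tilde\theta\in\Theta$ satisfies $J_i(\theta^\star)+\nabla J_i(\theta^\star)^T(\tilde\theta-\theta^\star)<0$ for $1\le i\le I$. The Slater condition for the limiting surrogates in [3] implies this one.

A KKT point is *nondegenerate* if the active constraint gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is nonsingular on their null space.

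**Example 1.** Let the actions be $\pm1$, let the state be the previous action, and charge one unit for each switch. A state-independent policy with mean action $m$ has $J_0=(1-m^2)/2$.

For two policies with means $-1/2$ and $1/2$, the uniform reuse vector, at which Fused-CPRO starts, is a KKT point and the global maximizer.

For means $0$ and $1/2$, we have $J_0=1/2-\rho_1^2/8$. The vertex $\rho_1=0$ is again a KKT point and the global maximizer. A curvature test on the null space of the active constraints accepts this vertex. Definition 1 rejects both points.

**Definition 2.** A point $\theta\in\Theta$ is *$(\epsilon,\gamma)$-stationary* if there are numbers $b_0=0$ and $b_1,\dots,b_I\le0$, vectors $g_i$, and symmetric matrices $M_i$ such that

$$
|b_i-J_i(\theta)|\le\epsilon\ \ (i\ge1),\qquad \|g_i-\nabla J_i(\theta)\|\le\epsilon,\qquad \|M_i-\nabla^2J_i(\theta)\|\le\gamma,
$$

and, for all $w\in\Theta-\theta$,

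$$
\max_{0\le i\le I}\Big\{b_i+g_i^Tw+\tfrac12w^TM_iw\Big\}+4L\|w\|^3\ge-\min\{\epsilon^2,\gamma^3\}. \tag{3}
$$

Without constraints, and for $\epsilon,\gamma\le1$, this implies the usual conditions

$$
\|\nabla J_0(\theta)\|\le(5L+2)\epsilon,\qquad\nabla^2J_0(\theta)\succeq-(8L+3)\gamma\,\mathrm{Id}. \tag{4}
$$

To see this, take $w=-\epsilon g_0/\|g_0\|$ in (3), and then $w=\pm\gamma v$ for unit vectors $v$.

## III. The Multilevel Cubic Algorithm

### A. Data Collection and Critic Module

The trajectory is divided into blocks and is never reset. A block runs one policy $\pi_\vartheta$ for $H$ slots and yields $s_1,a_1,\dots,s_H,a_H,s_{H+1}$.

Before each block, the critic supplies measurable state functions $f_i$ with $|f_i|\le f_{\max}$. They may be trained by any method on any mixture of offline and past online data, or set to zero. With $\Lambda(\vartheta)=\prod_{h=1}^H\pi_\vartheta(a_h|s_h)$, define

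$$
Y_i^{(k)}=\big[C_i(s_H,a_H)-c_i+f_i(s_{H+1})-f_i(s_H)\big]\frac{\nabla^k\Lambda(\vartheta)}{\Lambda(\vartheta)},\qquad k=0,1,2. \tag{5}
$$

This is a likelihood-ratio estimator [16]. The critic enters as a shaping potential [17], which changes no long-run average.

The actor makes three kinds of calls. Each averages over fresh blocks and serves all $i\le I$.

- $\mathrm{Val}(\theta,\eta)$ averages $Y_i^{(0)}$ with $\vartheta=\theta$ and estimates $J_i(\theta)$.
- $\mathrm{Grad}(\theta,\eta)$ averages $Y_i^{(1)}$ with $\vartheta=\theta$ and estimates $\nabla J_i(\theta)$.
- $\mathrm{Hess}(z,\theta,\eta)$ averages $Y_i^{(2)}$, drawing $\vartheta$ uniformly from the segment $[z,\theta]$ for each block. It estimates $\int_0^1\nabla^2J_i(z+x(\theta-z))\,dx$.

A call is *accurate* if all its errors are at most $\eta$. The $n$-th call is sized by Lemma 1 to fail with probability at most $\delta/(n(n+1))$, where $\delta\in(0,1)$ is an input.

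### B. Actor Module

The actor runs in stages, and each stage consists of rounds. Stage $K$ uses

$$
\epsilon=\epsilon_K=32^{-K},\quad\gamma=\gamma_K=8^{-K},\quad D_l=8^{-l},\quad\zeta_l=4^l\epsilon\quad(l=0,\dots,K).
$$

Thus $\epsilon^{-3}=\gamma^{-5}$ and $D_K=\zeta_K=\gamma$. A round maintains anchors $z_l$ with $\|\theta-z_l\|\le D_l$, estimates $g_{i,l}$ of $\nabla J_i(z_l)$, offsets $b_i$, and a progress counter $\kappa$. Put

$$
R(\theta)=\sum_{l=0}^K\zeta_l\|\theta-z_l\|^2,\qquad\omega(u)=L(\gamma^3+\|u\|^3).
$$

**Step 1: Construct the surrogate functions.** Obtain $\hat M_i$ from $\mathrm{Hess}(\theta,\theta,\gamma)$ and set

$$
m_i(u)=\big(g_{i,K}+\hat M_i(\theta-z_K)\big)^Tu+\tfrac12u^T\hat M_iu+R(\theta+u)-R(\theta).
$$

**Step 2: Solve the surrogate problem.** Find $u\in\Theta-\theta$ that minimizes

$$
\Psi(u)=\max_{0\le i\le I}\{b_i+m_i(u)\}+4L\|u\|^3 \tag{6}
$$

to within $\epsilon^2$ and satisfies $\Psi(u)\le\Psi(0)=0$. Put $y=\max_i\{b_i+m_i(u)\}$.

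**Step 3: Update the parameter and the anchors.** This is done in lines 4–8 below.

> **Algorithm 1.** Start with $\theta=\theta_0$ and $K=\lceil\log_2(8L)\rceil$.
>
> 1. Obtain $\hat J_i$ from $\mathrm{Val}(\theta,\epsilon)$. If $\hat J_i>\epsilon$ for some $i\ge1$, set $\theta\leftarrow\theta_0$ and repeat this line (a *restart*).
> 2. Begin a round. For all $l$, set $z_l=\theta$ and let $g_{i,l}$ be the output of a single call $\mathrm{Grad}(\theta,\epsilon/4)$. Set $\kappa=0$, $b_0=0$, and $b_i=\min\{0,\hat J_i+2\epsilon\}$ for $i\ge1$.
> 3. Perform Steps 1 and 2.
> 4. If $y>-3\omega(u)$, set $\theta\leftarrow\theta+u$ and declare it *certified*. End the round and the stage, increase $K$ by one, and go to line 1.
> 5. Set $b_i\leftarrow b_i+m_i(u)+3\omega(u)$ for $i\ge1$. Set $\theta\leftarrow\theta+u$ and $\kappa\leftarrow\kappa+\omega(u)$.
> 6. If $\|\theta-z_l\|>D_l$ for some $l$, take the smallest such $l$. Put $W=\sum_{k\ge l}\zeta_k\|\theta-z_k\|^2$ and set $\kappa\leftarrow\kappa+W/2$.
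> 7. If $\kappa\ge\epsilon/2$, end the round as *improving* and go to line 1.
> 8. If line 6 found an index $l$, obtain $\bar M_i$ from $\mathrm{Hess}(z_{l-1},\theta,\zeta_l/32)$. For all $k\ge l$, set $z_k=\theta$ and $g_{i,k}=g_{i,l-1}+\bar M_i(\theta-z_{l-1})$. In either case, go to line 3.

In line 8 we have $l\ge1$, since $l=0$ gives $W>\epsilon$. We write $\theta_t$ for the actor parameter after $t$ interactions and $\hat\theta_t$ for the latest certified point.

### C. Relation to Prior Methods

The guarantees for CSSCA [1], [3]–[5] and for recent expectation-constrained methods [8], [9] are first-order. Among them, [9] obtains $O(\epsilon^{-3})$ samples for equality constraints. The stochastic second-order results we know treat a known convex set [10], deterministic equality constraints [11], or unconstrained policy optimization [12].

Without constraints, [13] and [14] obtain $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$. The middle term dominates when $\epsilon^{2/3}\ll\gamma\ll\epsilon^{1/2}$. At first-order accuracy $t^{-1/3}$, it limits the curvature accuracy to $t^{-1/6}$.

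Several ingredients are borrowed:

- Cubic regularization is from [18] and was applied to constraints in [19].
- Decreasing the objective and the nearly active constraints together is the method of feasible directions [20].
- Transporting gradients with sampled Hessians is from [14], [21], and nested reference points appear in [22].
- Sums of proximal terms appear in [23], [24], and multilevel models with linear corrections in [25].

The new step is to give each gradient anchor its own proximal term, sized to pay for the estimation error of that anchor.

## IV. Convergence and Performance Analysis

### A. Key Assumptions and New Technical Challenges

A negative-curvature step has length about $\gamma$ and gains about $\gamma^3$. This causes three difficulties.

- **Gradient error.** An error $\epsilon\gg\gamma^2$ can outweigh the gain. We treat the errors as linear perturbations that stay fixed while their anchors do.
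- **Path length.** A total of $\gamma^{-3}$ steps can travel a distance $\gamma^{-2}$, and tracking the gradient along this path costs $\epsilon^{-2}\gamma^{-2}$. The proximal terms force extra progress whenever the iterate leaves an anchor's ball.
- **Constraint values.** They are known only to accuracy $\epsilon\gg\gamma^3$. The offsets carry upper bounds forward instead of estimating them at every step.

**Assumption 1.** There are known constants $c_{\rm mix},B\ge1$ and $\varrho\in(0,1)$ such that the following hold for all $\theta\in\Theta$.

1. The state kernel $P_\theta$ has a stationary law $\sigma_\theta$, and $\sup_sd_{\rm TV}(P_\theta^n(s,\cdot),\sigma_\theta)\le c_{\rm mix}\varrho^n$ for all $n$.
2. The density $\pi_\theta(a|s)$ is $C^3$ in $\theta$, and $\|\nabla^k\pi_\theta(a|s)\|\le B^k\pi_\theta(a|s)$ for $k=1,2,3$.

Part 1 is the mixing assumption of [1]. The case $k=1$ of part 2 is the score bound used in the proof in [1]. The cases $k=2,3$ are additional. They hold on compact state and action spaces when the mixture ratios are bounded and the Gaussian target policy has smooth activations and variances bounded below.

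Unless stated otherwise, implied constants depend only on $c_{\rm mix}$, $\varrho$, $B$ and $f_{\max}$.

### B. Accuracy of the Estimates

**Lemma 1.** Under Assumption 1, the functions $J_0,\dots,J_I$ are $C^3$, and one can take $L=O(1)$. Let $\eta,\delta'\in(0,1)$. For any critic and any past, a call can be made accurate with conditional probability at least $1-\delta'$ using

$$
O\big(\eta^{-2}\log^5(2/\eta)\log(2p(I+1)/\delta')\big)
$$

interactions.

*Proof sketch.* Derivatives of $P_\theta$ annihilate constants, so the bias of (5) decays geometrically in $H$. A matrix martingale inequality controls the noise. Appendix A gives the full proof.

### C. Consistency of the Surrogate Functions

Call a round *accurate* if all its calls, including the preceding value call, are accurate.

**Lemma 2.** Whenever an accurate round reaches line 3, we have $b_i\le0$ and

$$
|b_i-J_i(\theta)|\le7\epsilon\ \ (i\ge1),\qquad\|\nabla m_i(0)-\nabla J_i(\theta)\|\le5\epsilon,\qquad\|\nabla^2m_i-\nabla^2J_i(\theta)\|\le4\gamma .
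$$

**Lemma 3.** Consider a round of stage $K$ that starts at $\theta^\circ$ and ends at $\theta^+$ with counter $\kappa$.

(a) It makes $O(16^K)$ calls. Their accuracies satisfy $\eta\ge\epsilon/8$ and $\sum\eta^{-2}=O(K\epsilon^{-2})$.

(b) If the round is accurate, then

$$
J_0(\theta^+)\le J_0(\theta^\circ)-\kappa+\frac{\epsilon}{50},\qquad V(\theta^+)\le\max\{V(\theta^\circ),-\epsilon\}-\kappa+\frac{\epsilon}{50}. \tag{7}
$$

(c) If the round is accurate and $\theta^+$ is certified, then $\theta^+$ is $(10\epsilon,42L\gamma)$-stationary.

*Proof sketch.* Add to $J_i$ the proximal terms and the linear terms generated by the anchor errors. For $i=0$, the resulting function decreases at every accepted step and at every renewal of anchors. Level $l$ is renewed fewer than $16^l$ times, at cost $\tilde O(16^{-l}\epsilon^{-2})$ each. Appendix B proves both lemmas.

### D. Convergence of the Actor Module

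Let $\Pi_\Theta$ denote projection onto $\Theta$.

**Lemma 4.** (a) If $\theta$ is $(\epsilon,\gamma)$-stationary with $\epsilon,\gamma\le1$, there is a probability vector $\mu$ on $\{0,\dots,I\}$ with

$$
\Big\|\theta-\Pi_\Theta\Big(\theta-\sum_i\mu_i\nabla J_i(\theta)\Big)\Big\|\le6\sqrt L\,\epsilon,\qquad V(\theta)\le\epsilon,\qquad\sum_{i\ge1}\mu_i|J_i(\theta)|\le2\epsilon. \tag{8}
$$

(b) Suppose $\theta^\star$ is feasible and

$$
\max\{J_0(\theta)-J_0(\theta^\star),\,V(\theta)\}\ge-5L\|\theta-\theta^\star\|^3\quad\text{for all }\theta\in\Theta. \tag{9}
$$

Then $\theta^\star$ is a second-order Fritz John point. Under the Slater condition it is a second-order KKT point.

Appendix C gives the proof.

**Theorem 1 (Second-order convergence of Algorithm 1).** Suppose Assumption 1 holds and $\theta_0$ is feasible. For any bounded critic and any offline data, the following hold.

1. **Limit points.** Almost surely, every limit point of $\{\theta_t\}$ is a second-order Fritz John point of (1). Every limit point satisfying the Slater condition is a second-order KKT point.

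2. **Interaction cost.** With probability at least $1-\delta$, every stage $K$ ends by time
$$
O\big(2^{15K}K^6\log(2^Kp(I+1)/\delta)\big)
$$
at a $(10\epsilon_K,42L\gamma_K)$-stationary point. Hence, for all $\epsilon,\gamma\in(0,1)$, the output is $(\epsilon,\gamma)$-stationary from time $\tilde O(\epsilon^{-3}+\gamma^{-5})$ onward.

3. **Almost-sure rate.** Almost surely, $\hat\theta_t$ is $\big(\tilde O(t^{-1/3}),\tilde O(t^{-1/5})\big)$-stationary for all large $t$. Along any subsequence converging to a point that satisfies the Slater condition, $\mu_0$ in (8) stays bounded away from zero. Thus (8) bounds the KKT residuals at rate $\tilde O(t^{-1/3})$.

4. **Local rate.** Almost surely, if some limit point $\theta^\star$ is a nondegenerate KKT point, then $\theta^\star$ is a strict local minimizer, $\theta_t\to\theta^\star$, and $\|\hat\theta_t-\theta^\star\|=\tilde O(t^{-1/2})$.

The constants in parts 3 and 4 may depend on the problem and the sample path.

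*Proof sketch.* Only finitely many calls fail. Lemma 3 then limits each stage to $O(1/\epsilon)$ rounds and forces the steps to vanish. By Lemma 2, near-minimality in (6) passes to the limit and gives (9). Near a nondegenerate point, a stage needs only $O(1)$ rounds. Appendix D gives the full proof.

**Corollary 1 (Unconstrained stochastic optimization).** Let $J_0:\mathbb R^p\to\mathbb R$ have $L$-Lipschitz gradient and Hessian, and let $J_0(\theta_0)-\inf J_0\le\Delta$. Suppose independent oracle queries return unbiased gradients and symmetric Hessians with mean-square errors at most $\sigma^2$. Then

$$
\tilde O(\epsilon^{-3}+\gamma^{-5})
$$

queries suffice to find, with probability at least $1-\delta$, a point with $\|\nabla J_0\|\le\epsilon$ and $\nabla^2J_0\succeq-\gamma\,\mathrm{Id}$. The constant depends on $L,\Delta,\sigma$. The dependence on $p$ and $1/\delta$ is logarithmic.

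Appendix E gives the proof. In this oracle model, [14] shows that zero-respecting algorithms need $\Omega(\epsilon^{-3}+\gamma^{-5})$ queries in high dimension. We do not claim this lower bound for CMDPs.

**Remark 1 (Computation).** Bienstock [26] treats quadratic objectives under a fixed number of quadratic constraints, one of which is strictly convex. His algorithm finds a $\tau$-feasible, $\tau$-optimal point in time polynomial in the input size and $\log(1/\tau)$.

For a fixed bound $\|u\|\le r$, minimizing the maximum in (6) is such a problem in $(u,y)$, once a large bounding ball is added. Search over a uniform grid of $r$, and repair the small infeasibility by moving toward an interior point of $\Theta$. For fixed $I'$, this performs Step 2 in time polynomial in the input size, $1/\epsilon$ and the diameter of $\Theta$.

If $\psi$ ranges over a ball, then $I'=I+N+2$, whatever the network size. For unbounded $I'$, even checking Definition 1 includes testing copositivity, which is co-NP-complete [27].

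**Remark 2 (Scope).** Theorem 1 concerns Algorithm 1, not the unmodified Fused-CPRO recursion. It drops the representability, TD-stability, width and offline-weight conditions of [1]. In exchange, it uses mini-batches, higher smoothness and known bounds on the constants. The policies sampled on segments between anchors need not be feasible.

## V. Conclusion

For constrained policy reuse, approximate first-order convergence can be strengthened to exact second-order convergence on the whole critical cone. Pairing each gradient anchor with a proximal term gives first-order accuracy $t^{-1/3}$ and curvature accuracy $t^{-1/5}$ at the same time, up to logarithms. The results are theoretical, and an efficient practical solver for (6) remains to be developed.

## Appendix A: Proof of Lemma 1

**Bias and smoothness.** Fix $i$ and a critic $f_i$. Put

$$
c(s,a)=C_i(s,a)-c_i+\int f_i(s')P(ds'|s,a)-f_i(s).
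$$

Then $|c|\le1+2f_{\max}$, and the stationary mean of $c$ is $J_i(\theta)$ for every $\theta$. Let $c_\theta(s)$ be the mean of $c(s,\cdot)$ under $\pi_\theta(\cdot|s)$, and let $\phi_H=P_\theta^{H-1}c_\theta$.

By Assumption 1.2 and compactness, the densities $\pi_\theta$ lie within a constant factor of one another. We may therefore differentiate under the integral. A block started at $s$ satisfies $\mathbb E\,Y_i^{(k)}=\nabla^k\phi_H(s)$, evaluated at $\vartheta$.

Write $\operatorname{osc}f=\sup f-\inf f$, and let $\partial$ denote differentiation in a fixed unit direction. The operators $\partial^jP_\theta$, $1\le j\le3$, annihilate constants. Hence

$$
\operatorname{osc}(P_\theta^nf)\le2c_{\rm mix}\varrho^n\operatorname{osc}f,\qquad\|(\partial^jP_\theta)f\|_\infty\le\tfrac12B^j\operatorname{osc}f .
$$

For $k\le3$, the product rule writes $\partial^k\phi_H$ as a sum of $H^k$ terms. In each term, the undifferentiated factors $P_\theta$ form at most $k+1$ runs of total length at least $H-1-k$. Thus $\operatorname{osc}(\partial^k\phi_H)=O(H^3\varrho^H)$.

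Now $\phi_{H+1}-\phi_H=(P_\theta-\mathrm{Id})\phi_H$, and $P_\theta-\mathrm{Id}$ also annihilates constants. Applying the product rule again gives

$$
\|\partial^k(\phi_{H+1}-\phi_H)\|_\infty=O(H^3\varrho^H).
$$

By polarization, the same bound holds for the full derivatives. So $\phi_H(s)$ is Cauchy in $C^3(\Theta)$, uniformly in $s$, and its limit is $J_i$. This gives $L=O(1)$ and a bias of $O(H^3\varrho^H)$. Choose $H=O(\log(2/\eta))$ so that the bias is at most $\eta/2$. Averaging over a segment preserves this bound.

**Noise.** The product rule gives $\|\nabla^k\Lambda\|\le(BH)^k\Lambda$, so $\|Y_i^{(k)}\|=O(H^2)$. The matrix Azuma inequality [28, Theorem 7.1] implies that symmetric $q\times q$ martingale differences with $\|X_j\|\le A_j$ satisfy

$$
\Pr\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2q\exp\Big(-\frac{x^2}{8\sum_jA_j^2}\Big). \tag{10}
$$

Vectors are covered by symmetric dilation, with $q=p+1$. Apply (10) to the block estimates minus their conditional means, and take a union bound over $i$. Then $O(\eta^{-2}H^4\log(2p(I+1)/\delta'))$ blocks make the noise at most $\eta/2$. We always use at least $\eta^{-2}$ blocks. ∎

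## Appendix B: Proofs of Lemmas 2 and 3

These proofs use only that $\Theta$ is closed and convex and that the Hessians are $L$-Lipschitz. Since $2^K\ge8L$, we have $\gamma\le1/512$, $L\gamma^2\le\epsilon/8$ and $L\gamma^3\le\epsilon/4096$. Also,

$$
\zeta_lD_l=2^{-l}\epsilon,\qquad\zeta_lD_l^2=16^{-l}\epsilon,\qquad\sum_l\zeta_l\le\tfrac43\gamma .
$$

Line 5 is reached only when $y\le-3\omega(u)$, so the offsets stay nonpositive. At line 3, $\|\theta-z_l\|\le D_l$ for all $l$.

### A. Number of calls

Every pass through line 5 adds at least $\gamma^3=16^{-K}\epsilon$ to $\kappa$. Line 3 is therefore executed at most $16^K$ times, each with $\eta^{-2}=\gamma^{-2}=16^{-K}\epsilon^{-2}$.

A renewal with index $l$ adds more than $16^{-l}\epsilon/2$ to $\kappa$, and line 8 is reached only while $\kappa<\epsilon/2$. So it occurs fewer than $16^l$ times, each with $\eta^{-2}=1024\cdot16^{-l}\epsilon^{-2}$. Summing over $l$ proves Lemma 3(a).

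### B. Perturbed functions

Assume from now on that the round is accurate. Define the anchor errors

$$
e_{i,0}=g_{i,0}-\nabla J_i(z_0),\qquad e_{i,l}=g_{i,l}-g_{i,l-1}-\big(\nabla J_i(z_l)-\nabla J_i(z_{l-1})\big).
$$

They satisfy

$$
\|e_{i,l}\|\le\tfrac14\zeta_lD_l,\qquad\sum_le_{i,l}=g_{i,K}-\nabla J_i(z_K). \tag{11}
$$

The bound holds at line 2. In line 8, minimality of $l$ gives $\|\theta-z_{l-1}\|\le8D_l$. The new $e_{i,l}$ thus has norm at most $(\zeta_l/32)\cdot8D_l$, and the new $e_{i,k}$ vanish for $k>l$.

For the current anchors, define

$$
F_i(x)=J_i(x)+\sum_{l=0}^K\Big[e_{i,l}^T(x-z_l)+\zeta_l\|x-z_l\|^2\Big].
$$

The $l$-th bracket is at least $-\|e_{i,l}\|^2/(4\zeta_l)\ge-\zeta_lD_l^2/64$. Therefore

$$
F_i(x)\ge J_i(x)-\epsilon/60\ \text{ for all }x\in\Theta,\qquad|F_i(\theta)-J_i(\theta)|\le\tfrac43\epsilon\ \text{ at line 3}. \tag{12}
$$

### C. Effect of a step

At line 3, $\|\theta-z_K\|\le\gamma$, and so

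$$
\big\|\nabla J_i(\theta)-\nabla J_i(z_K)-\hat M_i(\theta-z_K)\big\|\le\tfrac L2\gamma^2+\gamma^2\le\tfrac32L\gamma^2. \tag{13}
$$

Write $r=\|u\|$. By (11), (13), Taylor's theorem and Young's inequality,

$$
|F_i(\theta+u)-F_i(\theta)-m_i(u)|\le\tfrac32L\gamma^2r+\tfrac12\gamma r^2+\tfrac L6r^3\le2\omega(u). \tag{14}
$$

For $i\ge1$, put $d_i=b_i-F_i(\theta)$. In line 5 we have $m_0(u)\le y\le-3\omega(u)$. By (14), $F_0(\theta)$ falls by at least $\omega(u)$, and each $d_i$ rises by an amount in $[\omega(u),5\omega(u)]$.

### D. Effect of a renewal

Suppose line 6 finds the index $l$. Renewing the anchors removes the brackets $k\ge l$ from $F_i(\theta)$, because the new brackets vanish at $\theta$. If the round ends at line 7, we simply delete those brackets, which preserves the first bound in (12).

Since $W>\zeta_lD_l^2$,

$$
\sum_{k\ge l}|e_{i,k}^T(\theta-z_k)|\le\frac18\sum_{k\ge l}\zeta_k\big(D_k^2+\|\theta-z_k\|^2\big)\le\frac18\Big(\frac{16}{15}+1\Big)W\le\frac W2 .
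$$

Hence every $F_i(\theta)$ falls by an amount in $[W/2,3W/2]$.

At the start of the round, $F_i(\theta^\circ)=J_i(\theta^\circ)$. Let $d_i^\circ$ be the initial value of $d_i$. Combining steps and renewals gives the invariants

$$
F_0(\theta)\le J_0(\theta^\circ)-\kappa,\qquad d_i^\circ+\kappa\le d_i\le d_i^\circ+5\kappa. \tag{15}
$$

The test in line 1 gives $V(\theta^\circ)\le2\epsilon$. The initial choice of $b_i$ then gives

$$
-3\epsilon\le-d_i^\circ\le\max\{J_i(\theta^\circ),-\epsilon\}\le2\epsilon. \tag{16}
$$

### E. Proof of Lemma 2

At line 3 we have $\kappa<\epsilon/2$, so (15) and (16) give $|d_i|\le5.5\epsilon$. With (12), this yields $|b_i-J_i(\theta)|\le7\epsilon$.

By (11) and (13), the gradient error is at most $\epsilon/2+\frac32L\gamma^2+\|\nabla R(\theta)\|$. Since $\|\nabla R(\theta)\|\le2\sum_l\zeta_lD_l\le4\epsilon$, this is at most $5\epsilon$. The Hessian error is at most $\gamma+2\sum_l\zeta_l\le4\gamma$. ∎

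### F. Proof of Lemma 3(b) and (c)

For an improving round, (15) gives $F_i(\theta^+)=b_i-d_i\le-d_i^\circ-\kappa$ for $i\ge1$. Then (7) follows from (12), (15) and (16).

Now suppose the round ends at line 4. Then

$$
-3L(\gamma^3+r^3)<y\le-4Lr^3,
$$

where the second inequality is $\Psi(u)\le0$. Hence $r^3<3\gamma^3$, which gives $r<1.5\gamma$, $\omega(u)<4L\gamma^3$ and $|y|<12L\gamma^3$.

Since $b_i+m_i(u)\le0$, (14) and (15) give

$$
F_0(\theta^+)\le J_0(\theta^\circ)-\kappa+8L\gamma^3,\qquad F_i(\theta^+)\le-d_i^\circ-\kappa+8L\gamma^3\quad(i\ge1).
$$

As $1/60+8/4096<1/50$, (7) follows again.

For (c), note that the Hessian of $\|x\|^3$ has norm $6\|x\|$. Therefore

$$
\|u+w\|^3\le r^3+3r\,u^Tw+3r\|w\|^2+\|w\|^3 .
$$

Define

$$
b_i'=b_i+m_i(u)-y\le0,\qquad g_i'=\nabla m_i(u)+12Lr\,u,\qquad M_i'=\nabla^2m_i+24Lr\,\mathrm{Id}.
$$

Each $m_i$ is quadratic, so for all $w\in\Theta-\theta^+$,

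$$
-\epsilon^2\le\Psi(u+w)-\Psi(u)\le\max_i\Big\{b_i'+g_i'^Tw+\tfrac12w^TM_i'w\Big\}+4L\|w\|^3 .
$$

Replacing $b_0'$ by $0$ preserves this inequality. Since $\epsilon^2\le\gamma^3$, it implies (3). Finally, Lemma 2 and Taylor's theorem give

$$
\begin{aligned}
|b_i'-J_i(\theta^+)|&\le7\epsilon+5\epsilon r+2\gamma r^2+\tfrac L6r^3+|y|\le8\epsilon\qquad(i\ge1),\\
\|g_i'-\nabla J_i(\theta^+)\|&\le5\epsilon+4\gamma r+12.5Lr^2\le5\epsilon+35L\gamma^2\le10\epsilon,\\
\|M_i'-\nabla^2J_i(\theta^+)\|&\le4\gamma+25Lr\le42L\gamma .
\end{aligned}
$$

∎

## Appendix C: Proof of Lemma 4

**(a)** For $w\in\Theta-\theta$ with $\|w\|\le1$, (3) gives

$$
\max_i\{b_i+g_i^Tw\}+5L\|w\|^2\ge-\epsilon^2 .
$$

By the minimax theorem, there is a probability vector $\mu$ such that, with $g=\sum_i\mu_ig_i$,

$$
\sum_i\mu_ib_i+g^Tw+5L\|w\|^2\ge-\epsilon^2
$$

for all such $w$. Taking $w=0$ gives $\sum_i\mu_i|b_i|\le\epsilon^2$.

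Let $\bar w=\Pi_\Theta(\theta-g)-\theta$. Then $g^T\bar w\le-\|\bar w\|^2$ and $\|\bar w\|\le\|g\|\le2L$. Taking $w=\bar w/(10L)$ gives $\|\bar w\|^2\le20L\epsilon^2$. Now (8) follows from the error bounds in Definition 2 and the nonexpansiveness of $\Pi_\Theta$.

**(b)** Let $v$ be critical, and suppose no $\mu$ satisfies (2). By linear programming duality, there is a vector $w$ with

$$
\nabla J_i(\theta^\star)^Tw+v^T\nabla^2J_i(\theta^\star)v<0\quad\text{for all }i\in\mathcal I^\star .
$$

Put $\theta(x)=\theta^\star+xv+\frac{x^2}2w$. For small $x>0$, Taylor's theorem gives

$$
J_i(\theta(x))-J_i(\theta^\star)\le-cx^2\qquad(i\in\mathcal I^\star)
$$

with some $c>0$. We apply this first for $i>I$, which shows $\theta(x)\in\Theta$, and then for $i\le I$. Inactive constraints stay below a negative constant. Since $\|\theta(x)-\theta^\star\|^3=O(x^3)$, this contradicts (9).

Under the Slater condition, move $\tilde\theta$ slightly toward a point where the inequalities defining $\Theta$ are strict. By convexity of those inequalities, $\nabla J_i(\theta^\star)^T(\tilde\theta-\theta^\star)<0$ for all $i\in\mathcal I^\star\setminus\{0\}$. The first equation in (2) then rules out $\mu_0=0$. ∎

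## Appendix D: Proof of Theorem 1

All calls are accurate with probability at least $1-\delta$. By the Borel–Cantelli lemma, almost surely only finitely many fail.

### A. Parts 2 and 3

Consider a stage, or the remainder of one, in which all calls are accurate. Every round starts with $V\le2\epsilon$, and a restart requires $V>0$. By (7), an improving round lowers $J_0$ by at least $\epsilon/4$ and replaces $V$ by at most $\max\{V,-\epsilon\}-\epsilon/4$.

Hence at most eight improving rounds precede a restart. Since $\theta_0$ is feasible, there is no second restart in the stage. Since $J_0\in[0,1]$, the stage has $O(1/\epsilon)$ rounds. In particular, almost surely every stage ends.

If no call fails, Lemma 3(a) shows that $O(2^{9K})$ calls are made up to the end of stage $K$. By Lemmas 1 and 3(a), a round of that stage costs

$$
O\big(\epsilon_K^{-2}K^6\log(2^Kp(I+1)/\delta)\big) \tag{17}
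$$

interactions. Summing over rounds and stages and using Lemma 3(c) proves the first claim of part 2. For the second, take the first stage with $10\epsilon_K\le\epsilon$ and $42L\gamma_K\le\gamma$, and use $2^{15K}=\epsilon_K^{-3}=\gamma_K^{-5}$.

Finitely many failures add only a finite random number of calls and interactions. So, almost surely, a large time $t$ in stage $K+1$ satisfies

$$
\epsilon_K^{-2}\le t=O(2^{15K}K^7).
$$

This gives $\epsilon_K=\tilde O(t^{-1/3})$ and $\gamma_K=\tilde O(t^{-1/5})$.

Suppose $\mu_0\to0$ along certified points converging to $\theta^\star$. Pass to a limit $\mu$ in (8). Then

$$
\sum_{i\ge1}\mu_i\big[J_i(\theta^\star)+\nabla J_i(\theta^\star)^T(\theta-\theta^\star)\big]\ge0\quad\text{for all }\theta\in\Theta,
$$

so the Slater condition fails at $\theta^\star$. This proves part 3.

### B. Part 1

We first show that the steps $u$ tend to zero. Suppose $\|u\|\ge c>0$ infinitely often. In a late stage, such a step is not a line 4 step, because those are shorter than $1.5\gamma$. It therefore gives $\kappa\ge Lc^3$ and ends an improving round. By (7), that round lowers $J_0$ by at least $Lc^3/2$ and ends with $V\le-\epsilon_K/2$.

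By (7) again, the property "$V\le-\epsilon_K/2$ for the current $K$" passes from each round to the next, including across stages. No further restart occurs. From then on, $J_0$ rises from one round to the next only at the end of a stage, by at most $\epsilon_K/50$. These increases are summable, while $J_0$ falls by $Lc^3/2$ infinitely often. This contradicts $J_0\ge0$.

Let $\theta^\star$ be a limit point. Because the steps vanish, it is a limit of points $\theta$ at which line 3 is executed. Lemma 2 gives $V(\theta)\le7\epsilon$, so $\theta^\star$ is feasible. For every $x\in\Theta$,

$$
\Psi(x-\theta)\ge\Psi(u)-\epsilon^2\ge m_0(u)-\epsilon^2\longrightarrow0 .
$$

Put $w=x-\theta^\star$, $b_0^\star=0$, and $b_i^\star=J_i(\theta^\star)$ for $i\ge1$. Passing to the limit with Lemma 2 yields

$$
\max_{0\le i\le I}\Big\{b_i^\star+\nabla J_i(\theta^\star)^Tw+\tfrac12w^T\nabla^2J_i(\theta^\star)w\Big\}+4L\|w\|^3\ge0 .
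$$

Taylor's theorem gives (9), and Lemma 4(b) completes the proof.

### C. Part 4

Let $\theta^\star$ be a nondegenerate limit point, with active set $A=\mathcal I^\star\setminus\{0\}$ and multipliers $\lambda^\star$. By linear independence, every $\mu$ in (2) is a positive multiple of $(1,\lambda^\star)$. By part 1, the Hessian of the Lagrangian is positive semidefinite on the null space of the active gradients. Being nonsingular there, it is positive definite. The classical second-order sufficient condition makes $\theta^\star$ a strict local minimizer.

*An error bound.* Suppose $x_k\in\Theta$, $x_k\to\theta^\star$, $r_k\to0$, and probability vectors $\mu^k$ on $\{0,\dots,I'\}$ satisfy

$$
\Big\|\sum_i\mu_i^k\nabla J_i(x_k)\Big\|+\sum_{i\ge1}\mu_i^k|J_i(x_k)|\le r_k. \tag{18}
$$

The weights of the constraints inactive at $\theta^\star$ are $O(r_k)$. Every limit of $\mu^k$ is a positive multiple of $(1,\lambda^\star)$. Thus $\lambda^k=\mu_A^k/\mu_0^k\to\lambda^\star>0$, and the map

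$$
(x,\lambda)\mapsto\Big(\nabla J_0(x)+\sum_{i\in A}\lambda_i\nabla J_i(x),\ (J_i(x))_{i\in A}\Big)
$$

has norm $O(r_k)$ at $(x_k,\lambda^k)$. This map vanishes at $(\theta^\star,\lambda^\star)$ and has a nonsingular Jacobian there. Hence $\|x_k-\theta^\star\|=O(r_k)$. Taking $r_k=0$ shows that $\theta^\star$ is isolated among Fritz John points, and so among limit points.

*Convergence.* Choose a small closed ball around $\theta^\star$ that contains no other limit point, and that excludes $\theta_0$ unless $\theta_0=\theta^\star$. Eventually the iterates avoid the outer half of this ball. Since the steps vanish, they can then enter or leave the ball only by a restart.

If $\theta_0\ne\theta^\star$, a late restart would keep them outside forever, so none occurs. If $\theta_0=\theta^\star$, restarts keep them inside. In both cases $\theta_t\to\theta^\star$.

*Rate.* Let $x_K$ be the certified point of stage $K$, and let $x_K'$ be the projected point in (8). Then $\|x_K'-x_K\|=O(\epsilon_K)$, and

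$$
x_K-x_K'-\sum_{i\le I}\mu_i\nabla J_i(x_K)
$$

lies in the normal cone of $\Theta$ at $x_K'$. That cone is generated by the gradients of the defining inequalities active at $x_K'$. Append their multipliers to $\mu$ and normalize. Then $x_K'$ satisfies (18) with $r_K=O(\epsilon_K)$, so $\|x_K-\theta^\star\|=O(\epsilon_K)$.

Apart from at most eight rounds before a restart, a late stage runs from $x_{K-1}$, or from $\theta_0=\theta^\star$, to $x_K$. The objective changes by $O(\epsilon_K)$ over this run. By (7), the stage has $O(1)$ rounds. By (17), it ends by time $\tilde O(\epsilon_K^{-2})$. Hence $\|\hat\theta_t-\theta^\star\|=\tilde O(t^{-1/2})$. ∎

## Appendix E: Proof of Corollary 1

Take $I=0$ and $\Theta=\mathbb R^p$, so line 1 is not needed. Implement $\mathrm{Hess}$ by querying at uniform points of the segment. Each sample is unbiased and has mean-square error $O(\sigma^2+L^2)$.

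Symmetrize, apply (10) conditionally to the resulting Rademacher sum, and integrate the tail. This shows that a mean of $m$ gradient or Hessian samples has mean-square error $O((\sigma^2+L^2)\log(2p)/m)$. So $m=O(\eta^{-2}\log(2p))$ samples give error at most $\eta/3$ with probability at least $3/4$.

Following [29], form $O(\log(2/\delta'))$ independent means and return one that lies within $2\eta/3$ of more than half of them. By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of the means have error at most $\eta/3$. In that case such a mean exists and has error at most $\eta$.

Run a single stage $K$. If all calls are accurate, Lemma 3 shows that it has at most $4\Delta/\epsilon_K+1$ rounds, each using $\tilde O(\epsilon_K^{-2})$ queries. It ends at a $(10\epsilon_K,42L\gamma_K)$-stationary point. By (4), the smallest admissible $K$ meeting both targets satisfies $\epsilon_K^{-3}=\gamma_K^{-5}=O(\epsilon^{-3}+\gamma^{-5})$. ∎

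## References

[1] A. Liu, Z. Zhou, and K. Wang, "Fused constrained policy reuse optimization for wireless resource allocation," arXiv:2607.09498, 2026.

[2] F. Fernández and M. Veloso, "Probabilistic policy reuse in a reinforcement learning agent," *AAMAS*, 2006.

[3] A. Liu, V. K. N. Lau, and B. Kananian, "Stochastic successive convex approximation for non-convex constrained stochastic optimization," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] C. Tian, A. Liu, G. Huang, and W. Luo, "Successive convex approximation based off-policy optimization for constrained reinforcement learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[5] K. Wang, A. Liu, and B. Lin, "Single-loop deep actor-critic for constrained reinforcement learning with provable convergence," *IEEE Trans. Signal Process.*, vol. 72, 2024.

[6] E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, and N. Vlassis, "Optimizing over a restricted policy class in Markov decision processes," arXiv:1802.09646.

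[7] A. Naskar and V. Aggarwal, "Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs," arXiv:2607.28390, 2026.

[8] H. Choudhary, F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari, "Stochastic approximation for expectation objective and expectation inequality-constrained nonconvex optimization," arXiv:2307.02943.

[9] Y. Cui, Q. Shi, X. Wang, and X. Xiao, "A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization," arXiv:2606.28230, 2026.

[10] A. Mokhtari, A. Ozdaglar, and A. Jadbabaie, "Escaping saddle points in constrained optimization," *NeurIPS*, 2018.

[11] Y. Fang, S. Na, M. W. Mahoney, and M. Kolar, "Trust-region sequential quadratic programming for stochastic optimization with random models," arXiv preprint, 2024.

[12] S. Khorasani, S. Salehkaleybar, N. Kiyavash, N. He, and M. Grossglauser, "Efficiently escaping saddle points for policy optimization," arXiv preprint, 2023.

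[13] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, "Second-order information in non-convex stochastic optimization: Power and limitations," *COLT*, 2020.

[15] A. Ben-Tal, "Second-order and related extremality conditions in nonlinear programming," *J. Optim. Theory Appl.*, vol. 31, 1980.

[16] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *J. Artif. Intell. Res.*, vol. 15, 2001.

[17] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations," *ICML*, 1999.

[18] Y. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Math. Program.*, vol. 108, 2006.

[19] Y. Nabou and I. Necoara, "Moving higher-order Taylor approximations method for smooth constrained minimization problems," arXiv preprint, 2024.

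[20] G. Zoutendijk, *Methods of Feasible Directions*. Elsevier, 1960.

[21] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi, "Hessian aided policy gradient," *ICML*, 2019.

[22] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[23] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," *Trans. Amer. Math. Soc.*, vol. 303, 1987.

[24] Z. Allen-Zhu, "How to make the gradients small stochastically," *NeurIPS*, 2018.

[25] S. Gratton, A. Sartenaer, and Ph. L. Toint, "Recursive trust-region methods for multiscale nonlinear optimization," *SIAM J. Optim.*, vol. 19, 2008.

[26] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, vol. 26, 2016.

[27] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Math. Program.*, vol. 39, 1987.

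[28] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[29] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
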